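\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\bt}{\boldsymbol t}
\newcommand{\eps}{\varepsilon}

\title{False Discovery Rate Control under History-Based Positive Dependence:
An Asymptotically Sharp $\log\log m$ Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
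\maketitle

\begin{abstract}
We study step-up testing of $m$ hypotheses when each true-null $p$-value
is valid and is required to be positively regression dependent only with
respect to its predecessors. This history-based PRDS condition suffices
for several sequential false discovery rate (FDR) procedures. After
reversal of the order, it holds for every stochastically monotone Markov
chain. We show that it does not suffice for the Benjamini--Hochberg (BH)
procedure, and we determine the cost. As $m\to\infty$, the worst-case FDR
of BH at level $\alpha$ over this class is
$\Psi(\alpha\log\log m)+o(1)$, where $\Psi(x)=\int_0^1(1-e^{-x/v})\,dv$.
Under the global null it is $1-(\log m)^{-\alpha}+o(1)$, and stationary
monotone Markov chains with uniform marginals attain this value. The FDR
can therefore approach one at any fixed level. A correction of order
$\log\log m$ is necessary and sufficient, compared with $\log m$ under
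arbitrary dependence, although the gain for FDR control is asymptotic. For
the Simes test, the smallest valid correction factor is
$\log\log m+O(\log\log\log m)$. The worst-case formulas extend to general
critical values, with an error that vanishes, uniformly in $m$, as their
classical PRDS bound tends to zero. All upper bounds follow from a new
finite-sample crossing inequality.
\end{abstract}

\section{Introduction}
\label{s:intro}

Test statistics that are produced in sequence usually have a dependence
structure with a direction. A monitoring statistic carries forward its
last value, a queue inherits its backlog, and a volatile period tends to
be followed by another. In such models it is easy to verify that a large
value now makes large values more likely later. What a large value says
about the past is much harder to describe, and it need not be monotone.

The classical theory of the false discovery rate (FDR) does not cover this
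asymmetry. The procedure of \citet{BH} (BH) and the global test of
\citet{Simes} are valid under positive regression dependence on a subset
(PRDS), which relates each true-null $p$-value to \emph{all} the others
\citep{Sarkar,BY}. Under arbitrary dependence, the level must be divided
by the harmonic number $h_m=\sum_{k\le m}1/k\sim\log m$
\citep{Hommel,BY,GuoRao}.

Sequential procedures need less. \citet{GGLS} work with history-based
PRDS, which relates each true-null $p$-value only to those preceding it.
They prove that this condition suffices for a fallback-type FDR procedure.
They also verify that it suffices for LOND \citep{JM}, whose validity under
PRDS is due to \citet{ZRJ}. BH and its harmonic correction serve as their
offline benchmarks. It is natural to ask which of the two is the right
benchmark under the weaker condition. Does positive dependence in one
direction protect BH, and if not, how much of the harmonic correction is
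needed?

Answers are available for some other dependence classes. Violations of the
Simes inequality in particular models have long been known
\citep{SC,FRS}. Its inflation is bounded by a constant under negative
dependence \citep{CRW} and under Gaussian dependence \citep{Wei}, although
BH can exceed its nominal level in the Gaussian case \citep{Dobriban,Lei}.
\citet{Su} obtains an FDR bound free of $m$ when the true nulls satisfy
PRDS among themselves. None of these results covers history-based PRDS.
For that class we know of no earlier general upper bound for BH better
than $\alpha h_m$, and no lower bound that grows with $m$.

In this paper, we show that the answer lies strictly between the two
classical cases. With marginally valid true-null $p$-values, the
worst-case FDR of BH under history-based PRDS is
\[
\Psi(\alpha\log\log m)+o(1),
\qquad
\Psi(x)=\int_0^1(1-e^{-x/v})\,dv,
\]
uniformly in $\alpha$ as $m\to\infty$. Under the global null, the worst
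case is $1-(\log m)^{-\alpha}+o(1)$. This last value is attained by
stationary, stochastically monotone Markov chains with exactly uniform
marginals. Thus a standard form of positive serial dependence can drive
the FDR of BH to one, but only at an iterated-logarithm rate. We also find
the asymptotically largest level at which BH remains valid, and we give a
finite-sample calibration that attains it asymptotically.

The formulas for BH are instances of a result for general critical values.
When the classical PRDS bound of a step-up procedure is small, its
worst-case FDR is determined, up to a vanishing error, by the root of one
explicit equation. The upper bound comes from a crossing inequality that
charges each small $p$-value to a monotone function of its history. The
lower bound comes from a Markov chain that occasionally drops to a very
small value and then recovers through many scales, spending a memoryless
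time at each.

Section~\ref{s:setup} gives the framework and relates it to existing
bounds. Section~\ref{s:crossing} states the crossing inequality, and
Section~\ref{s:worst} identifies the worst-case FDR.
Section~\ref{s:corrected} develops the corrected procedures.
Section~\ref{s:discussion} describes limitations and open questions. All
proofs of the theorems are in the appendices.

\section{Problem Formulation and Related Work}
\label{s:setup}

\subsection{Step-up framework and error criteria}

Hypotheses $H_1,\ldots,H_m$ have $p$-values $P_1,\ldots,P_m\in[0,1]$.
Let $I_0$ index the true nulls, let $m_0=|I_0|$, and write
$\boldsymbol P_{<i}=(P_1,\ldots,P_{i-1})$. The true-null counting function
is
\[
N(u)=\#\{i\in I_0:P_i\le u\}.
\]

Let $\bt=(t_1,\ldots,t_m)$ be critical values with
$0<t_1\le\cdots\le t_m\le1$. The step-up procedure computes
$R=\max\{k:P_{(k)}\le t_k\}$ from the sorted $p$-values and rejects the
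$R$ hypotheses with $P_i\le t_R$. If no such $k$ exists, then $R=0$ and
nothing is rejected. With $V$ denoting the number of rejected true nulls,
\[
\FDP=\frac{V}{R\vee1},\qquad \FDR=\E[\FDP].
\]
BH at level $\alpha\in(0,1)$ uses $t_k=k\alpha/m$. Under the global null,
its FDR is the rejection probability of the Simes test.

\subsection{Marginal validity and dependence conditions}

We assume that
\begin{equation}
\Pr(P_i\le u)\le u,\qquad u\in[0,1],\quad i\in I_0.
\label{eq:valid}
\end{equation}

\begin{definition}[History-based PRDS; \citealp{GGLS}]
\label{def:prds}
The sequence satisfies history-based PRDS if, for every $i\in I_0$ and
every bounded measurable coordinatewise nondecreasing function $F$, the
conditional mean $\E[F(\boldsymbol P_{<i})\mid P_i\le u]$ is nondecreasing
on $\{u\in(0,1]:\Pr(P_i\le u)>0\}$.
\end{definition}

Ordinary PRDS imposes the same requirement on functions of the whole
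vector. For $m=2$, Definition~\ref{def:prds} follows from positive
regression dependence of $P_1$ on $P_2$ in the sense of \citet{Lehmann}.

\begin{definition}[Monotone chain]
\label{def:chain}
Real random variables $X_1,X_2,\ldots$ form a monotone chain if
$X_i=f_i(X_{i-1},\xi_i)$, where $X_1,\xi_2,\xi_3,\ldots$ are independent
and each measurable map $f_i$ is nondecreasing in its first argument. A
\emph{uniform monotone chain} is a stationary, time-homogeneous monotone
chain whose marginal law is uniform on $[0,1]$.
\end{definition}

By the quantile transform, these are the stochastically monotone Markov
chains of \citet{Daley}. Examples include cumulative-sum statistics
$X_i=\max\{0,X_{i-1}+\xi_i\}$, first-order autoregressions with a
nonnegative coefficient, and squared ARCH(1) processes. The innovation law
is unrestricted in each case.

Suppose that $P_i=g_i(X_i)$, where the $g_i$ are all nonincreasing or all
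nondecreasing. Then the reversed sequence $(P_m,\ldots,P_1)$ satisfies
history-based PRDS; see Lemma~\ref{lem:reverse}. Step-up procedures ignore
the order of the hypotheses, so our upper bounds apply to these models.

We consider three worst-case quantities for the step-up procedure with
critical values $\bt$:
\begin{itemize}
\item $\FDR^*(\bt)$ is the supremum of its FDR over all sets $I_0$ and all
joint laws satisfying \eqref{eq:valid} and Definition~\ref{def:prds};
\item $\FDR^*_0(\bt)$ is the same supremum under the global null;
\item $\FDR^*_{\MC}(\bt)$ is the supremum under the global null when the
$p$-values form a uniform monotone chain.
\end{itemize}
They satisfy $\FDR^*_{\MC}(\bt)\le\FDR^*_0(\bt)\le\FDR^*(\bt)$.

\subsection{Technical connections with existing bounds}

Put
\[
b_k=\frac{mt_k}{k},\qquad b(\bt)=\max_{k\le m}b_k.
\]
Thus $b_k$ is the BH level that would produce the critical value $t_k$.
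Under PRDS, the FDR is at most $b(\bt)$. Under arbitrary dependence, it is
at most $b_m+\sum_{k<m}b_k/(k+1)$ \citep{BY,BR}. One bound takes a maximum
over scales of $k$ and the other takes a sum. We will see that
history-based PRDS leads to a sum of the exponentially small terms
$e^{-c/b_k}$.

Two ingredients of our proofs are established. The dependence condition
enters through the dependency-control inequality of \citet{BR}, applied to
functions of the history as in \citet{GGLS}. The passage from null
crossing probabilities to the FDR, including the choice of least favorable
non-null $p$-values, follows \citet{Su}. The new parts are the crossing
inequality and the chains that show it to be sharp. Exponential potentials
like the one we use are familiar from online learning \citep{LW}. The
lower bound exploits the gap between the maximum of many exponential
variables and their mean overshoot, which also drives a logarithmic gap in
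mechanism design \citep{HR}.

\section{A Crossing Inequality under History-Based PRDS}
\label{s:crossing}

The usual proof for BH compares $P_i$ with a threshold computed from all
the $p$-values. Definition~\ref{def:prds} only permits thresholds computed
from the predecessors of $P_i$, and these do not reveal the scale at which
a crossing will eventually occur. The following inequality bounds the cost
of not knowing that scale. For $\sigma\in(0,1)$, let
\[
\theta(\sigma)=\frac{\log(1/\sigma)}{\log(1/\sigma)-1+\sigma}.
\]
This function is increasing, and it tends to one as $\sigma\downarrow0$.

\begin{theorem}[Crossing inequality]
\label{thm:crossing}
Assume \eqref{eq:valid} and history-based PRDS. Fix levels
$0<u_1\le\cdots\le u_J\le1$, positive real numbers $n_1,\ldots,n_J$, and
$c>0$ such that
\[
\sigma:=\sum_{j=1}^J\left(1+\frac{c}{mu_j}\right)^{-n_j}<1.
\]
Let $A$ be the event that $N(u_j)\ge n_j$ for some $j$. Then
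\begin{equation}
\Pr(A)\le\frac{m_0}{m}\,\frac{c}{1-\sigma}.
\label{eq:linear}
\end{equation}
If $c\le m$, then also
\begin{equation}
\Pr(A)\le\theta(\sigma)\left\{1-\left(1-\frac cm\right)^{m_0}\right\}.
\label{eq:product}
\end{equation}
\end{theorem}

Appendix~\ref{app:crossing} contains the proof. It weights each level
exponentially in the number of earlier true-null $p$-values below that
level. Tail sums of these weights are monotone in the history, so the
dependence condition controls the growth of their total.

\begin{remark}[Origin of the iterated logarithm]
For the Simes boundary at level $\alpha$, it is enough to monitor about
$\log m$ geometrically spaced ranks. Each large rank contributes about
$e^{-c/\alpha}$ to $\sigma$. Hence $\sigma$ is small once $c$ slightly
exceeds $\alpha\log\log m$.
\end{remark}

\begin{remark}[Scope of the assumption]
The proof uses Definition~\ref{def:prds} only for functions of the
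preceding \emph{true-null} $p$-values. Moreover, the event $A$ does not
involve the order. It is therefore enough that the true nulls satisfy the
condition among themselves in some order, which need not be known. The
same holds for all the upper bounds that we derive from
Theorem~\ref{thm:crossing}.
\end{remark}

\section{Worst-Case FDR of Step-Up Procedures}
\label{s:worst}

\subsection{General Critical Values}

Define
\[
\Lambda(c)=\sum_{k=1}^m\frac1k\,e^{-c/b_k},\qquad c\ge0.
\]
This function decreases continuously and strictly from $h_m\ge1$ to zero.
Let $x(\bt)$ be the unique solution of
\[
\Lambda\{x(\bt)\}=1.
\]
The function
\[
\Psi(x)=\int_0^1(1-e^{-x/v})\,dv
=1-e^{-x}+x\int_x^\infty\frac{e^{-y}}{y}\,dy
\]
increases continuously and strictly from $\Psi(0)=0$ to $\Psi(\infty)=1$.

\begin{theorem}[Worst-case FDR under history-based PRDS]
\label{thm:worst}
There is a function $\omega$, with $\omega(b)\to0$ as $b\downarrow0$, such
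that for every $m$ and every vector $\bt$ of critical values,
\begin{align*}
\bigl|\FDR^*(\bt)-\Psi\{x(\bt)\}\bigr|&\le\omega\{b(\bt)\},\\
\bigl|\FDR^*_0(\bt)-(1-e^{-x(\bt)})\bigr|&\le\omega\{b(\bt)\},\\
\bigl|\FDR^*_{\MC}(\bt)-(1-e^{-x(\bt)})\bigr|&\le\omega\{b(\bt)\}.
\end{align*}
\end{theorem}

We prove this in Appendix~\ref{app:worst}. The argument studies
$W=\max_kN(t_k)/k$, which bounds the FDP. In the worst case,
$\Pr(W\ge v)$ is asymptotically $1-e^{-x(\bt)/v}$ for $v\in(0,1]$, and a
single chain attains this value simultaneously on any fixed grid of
values of $v$.

For BH, every $b_k$ equals $\alpha$, so $x(\bt)=\alpha\log h_m$.

\begin{corollary}[Worst-case FDR of BH]
\label{cor:bh}
Let $t_k=k\alpha/m$. As $m\to\infty$, uniformly in $\alpha\in(0,1)$,
\[
\FDR^*(\bt)=\Psi(\alpha\log\log m)+o(1),
\]
and both $\FDR^*_0(\bt)$ and $\FDR^*_{\MC}(\bt)$ equal
$1-(\log m)^{-\alpha}+o(1)$. In particular, all three tend to one for
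every fixed $\alpha$.
\end{corollary}

\begin{remark}[Comparison with sequential procedures]
LOND and the PRDS fallback procedure control the FDR at level $\alpha$
throughout the class on which Corollary~\ref{cor:bh} shows that BH fails
\citep{GGLS}. Their guarantees therefore hold on a substantially larger
class than the guarantee for BH.
\end{remark}

\begin{remark}[Role of the non-null $p$-values]
The laws attaining $\Psi$ place all non-null hypotheses after the true
nulls. Definition~\ref{def:prds} then leaves their $p$-values
unrestricted, and we choose them adversarially. The global-null formula,
and hence the need for a $\log\log m$ correction, does not rely on this
freedom.
\end{remark}

\subsection{Failure for a Fixed Markov Chain}

The least favorable chains in Theorem~\ref{thm:worst} depend on $m$ and on
the critical values. Along a subsequence of family sizes, one chain is
enough.

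\begin{theorem}[A single chain for all levels]
\label{thm:fixed}
There is a uniform monotone chain $P_1,P_2,\ldots$ with the following
property. If all hypotheses are true, then for every $\alpha\in(0,1)$, the
FDR of BH at level $\alpha$ applied to $P_1,\ldots,P_m$ has upper limit
one as $m\to\infty$.
\end{theorem}

The chain is constructed in Appendix~\ref{app:chain}.

\begin{remark}[Irreversibility]
Such a chain cannot be reversible. For a reversible monotone chain, the
past and the future are conditionally independent given $P_i$, and both
are stochastically increasing in $P_i$. Ordinary PRDS then holds, and BH
is valid.
\end{remark}

\section{Corrected Simes and BH Procedures}
\label{s:corrected}

For $\rho>1$, divide the ranks into consecutive blocks
$B_j=\{k_j,\ldots,\bar k_j\}$, where
\begin{equation}
k_1=1,\qquad \bar k_j=\min\{m,\lfloor\rho k_j\rfloor\},\qquad
k_{j+1}=\bar k_j+1,
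\label{eq:blocks}
\end{equation}
stopping when $\bar k_j=m$. For $\eta>0$, put
\[
\sigma_m(\eta,\rho)=\sum_j\left(1+\frac{\eta}{\bar k_j}\right)^{-k_j}.
\]
This is less than one when $\eta$ is large enough. For asymptotic
statements, we take
\begin{equation}
\ell=\log\log m,\qquad \rho=1+1/\ell,\qquad \eta=\rho(\ell+2\log\ell).
\label{eq:tuning}
\end{equation}

\subsection{The Simes Correction Factor}

Let $\kappa_m$ be the smallest constant such that, for all
$\alpha\in(0,1)$, the Simes test at level $\alpha$ has size at most
$\kappa_m\alpha$ under \eqref{eq:valid} and history-based PRDS.

\begin{theorem}[Correction factor for the Simes test]
\label{thm:simes}
Whenever $\sigma_m(\eta,\rho)<1$, we have
$\kappa_m\le\eta/\{1-\sigma_m(\eta,\rho)\}$. As $m\to\infty$,
\[
|\kappa_m-\log\log m|\le2\log\log\log m+O(1).
\]
The same estimate holds if $\kappa_m$ is defined using only uniform
monotone chains.
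\end{theorem}

The proof is in Appendix~\ref{app:corrected}. Subsequences inherit
history-based PRDS. Closed testing with Simes local tests at level
$\alpha/\max_{n\le m}\kappa_n$ therefore controls the family-wise error
rate on the same class.

\subsection{A Corrected BH Procedure}

Let
\[
\Psi_m(y)=\int_0^1\left\{1-\left(1-\frac{y}{mv}\right)_+^m\right\}dv,
\]
which increases continuously and strictly from zero to one on $[0,m]$.

\begin{procedure}[BH with an iterated-logarithm correction]
\label{proc:bh}
Choose $\eta$ and $\rho$ with $\sigma_m=\sigma_m(\eta,\rho)<1$. Let $y$
solve $\theta(\sigma_m)\Psi_m(y)=\alpha$. Apply BH at level
\[
q_m=\max\{y/\eta,\ \alpha/h_m\}.
\]
\end{procedure}

\begin{theorem}[FDR control and asymptotic optimality of the level]
\label{thm:procedure}
Under \eqref{eq:valid} and history-based PRDS, Procedure~\ref{proc:bh} has
FDR at most $\alpha$ for every $m$. For fixed $\alpha$ and the choice
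\eqref{eq:tuning},
\[
q_m\log\log m\longrightarrow\Psi^{-1}(\alpha).
\]
If BH at levels $q_m'\in(0,1)$ has FDR at most $\alpha$ throughout the
same class, then $\limsup_m q'_m\log\log m\le\Psi^{-1}(\alpha)$.
\end{theorem}

This is also proved in Appendix~\ref{app:corrected}.

\begin{remark}[Other procedures that contain BH]
The order of the correction is not specific to step-up rules. Suppose that
a procedure of any kind controls the FDR at level $\alpha$ under
\eqref{eq:valid} and history-based PRDS, and makes a rejection whenever BH
at level $q'_m$ does. The global-null part of Corollary~\ref{cor:bh} gives
$\limsup_m q_m'\log\log m\le-\log(1-\alpha)$.
\end{remark}

\subsection{Illustration and Summary}

\begin{example}[Two hypotheses]
Let $P_2$ be uniform. Given $P_2$, let $P_1$ fall in $(0,\alpha/2]$ with
probability $\alpha/2$, in $(\alpha/2,\alpha]$ with probability
$\frac12\ind\{P_2\le\alpha\}$, and in $(\alpha,1]$ otherwise. Within each
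interval, take it to be uniform. Then $P_1$ is uniform and stochastically
increasing in $P_2$, so history-based PRDS holds. The Simes test rejects
with probability
\[
\Pr(P_1\wedge P_2\le\alpha/2)+\Pr(\alpha/2<P_1,P_2\le\alpha)
=\alpha-\frac{\alpha^2}{4}+\frac{\alpha}{4}.
\]
At $\alpha=0.05$, this is about $0.062$.
\end{example}

\begin{example}[Association does not reduce the correction]
\label{ex:assoc}
The following is a version of the construction of \citet{Hommel} with
independent components. Activate each nonempty $S\subseteq\{1,\ldots,m\}$
independently, with probability $1-\exp[-\alpha/\{|S|\binom m{|S|}\}]$.
Let $P_i$ be the smallest value of $\alpha|S|/m$ over active sets
containing $i$, or one if there are none. A union bound gives
\[
\Pr(P_i\le k\alpha/m)\le
\sum_{l\le k}\frac{\alpha\binom{m-1}{l-1}}{l\binom ml}=\frac{k\alpha}{m},
\]
so the $p$-values are valid. They are monotone functions of independent
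variables and hence associated \citep{EPW}. The Simes test rejects whenever
some set is active, which has probability $1-e^{-\alpha h_m}$. Letting
$\alpha\downarrow0$ shows that association requires the full factor $h_m$.
\end{example}

Table~\ref{tab:summary} places Theorem~\ref{thm:simes} among these cases.

\begin{table}[htbp]
\centering
\caption{Smallest factor $\kappa$ for which the Simes test has size at
most $\kappa\alpha$ for all $\alpha$.}
\label{tab:summary}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
\textbf{Dependence}&\textbf{Factor}&\textbf{Reference}\\
\hline
PRDS&$1$&\citet{BY}\\
Uniform monotone chain&$(1+o(1))\log\log m$&Theorem~\ref{thm:simes}\\
History-based PRDS&$(1+o(1))\log\log m$&Theorem~\ref{thm:simes}\\
Association&$h_m\sim\log m$&Example~\ref{ex:assoc}\\
Arbitrary&$h_m\sim\log m$&\citet{Hommel}\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusions}
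\label{s:discussion}

Positive regression dependence in one direction does not make BH valid,
but it replaces the harmonic correction by one of the order of its
logarithm. For general critical values, the worst case is governed by the
root of $\sum_kk^{-1}e^{-x/b_k}=1$ when $\max_kb_k$ is small. Under the
global null, stationary monotone Markov chains are asymptotically as
unfavorable as any law in the class.

The upper bounds hold in finite samples, but their sharpness is
asymptotic, and $\log\log m$ grows very slowly. For $m=10^6$, taking
$\rho=1.2$ and $\eta=9.6$ gives $\sigma_m<0.22$ and $\kappa_m<12.4$,
compared with $h_m\approx14.4$. With these values and $\alpha=0.05$,
Procedure~\ref{proc:bh} still uses the level $\alpha/h_m$. We therefore do
not claim a power gain for FDR control at family sizes met in practice,
and we report no simulations. Determining $\kappa_m$ for moderate $m$
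remains open.

Two further questions concern narrower models. We have not identified the
worst-case FDR when null and non-null statistics must together form a
monotone chain. Our results place it between the global-null value and
$\Psi$. In addition, Theorem~\ref{thm:fixed} produces failure along a
sparse sequence of family sizes. We do not know whether the FDR of BH can
converge to one along all $m$ for a fixed uniform monotone chain.

\appendix

\section{Auxiliary probability bounds}
\label{app:aux}

The first lemma is a form of \citet[Lemma~3.2(ii)]{BR}. We include its
short proof.

\begin{lemma}[Dependency control]
\label{lem:dc}
Assume \eqref{eq:valid} and history-based PRDS, and let $i\in I_0$. Let
$0<u_1\le\cdots\le u_M\le1$. Let $1\ge G_1\ge\cdots\ge G_M\ge G_{M+1}=0$
be coordinatewise nonincreasing measurable functions of
$\boldsymbol P_{<i}$. Then
\[
\sum_{j=1}^M\frac{\E[(G_j-G_{j+1})\ind\{P_i\le u_j\}]}{u_j}\le1.
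\]
\end{lemma}

\begin{proof}
The indices with $\Pr(P_i\le u_j)=0$ form an initial segment and
contribute nothing, so we discard them. Put $g_j=\E[G_j\mid P_i\le u_j]$
and $g_{M+1}=0$. By \eqref{eq:valid}, the $j$th summand is at most
$g_j-\E[G_{j+1}\mid P_i\le u_j]$. Since $G_{j+1}$ is nonincreasing,
Definition~\ref{def:prds} gives $\E[G_{j+1}\mid P_i\le u_j]\ge g_{j+1}$.
The bounds $g_j-g_{j+1}$ telescope to at most one.
\end{proof}

\begin{lemma}[Reversed monotone chains]
\label{lem:reverse}
Let $(X_i)$ be a monotone chain and let $P_i=g_i(X_i)$, where the $g_i$
are all nondecreasing or all nonincreasing. Then $(P_m,\ldots,P_1)$
satisfies history-based PRDS.
\end{lemma}

\begin{proof}
Since $(-X_i)$ is also a monotone chain, we may assume that the $g_i$ are
nondecreasing. For fixed $\xi_{i+1},\ldots,\xi_m$, the vector
$(P_{i+1},\ldots,P_m)$ is a nondecreasing function of $X_i$. These
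innovations are independent of $X_i$. Hence, for bounded nondecreasing
$F$, we have $\E[F(P_m,\ldots,P_{i+1})\mid X_i]=\varphi(X_i)$ with
$\varphi$ nondecreasing. The sets $\{x:g_i(x)\le u\}$ are lower half-lines
that grow with $u$. The conditional mean of $\varphi(X_i)$ on them is
therefore nondecreasing in $u$.
\end{proof}

\section{Proof of the crossing inequality}
\label{app:crossing}

\begin{proof}[Proof of Theorem~\ref{thm:crossing}]
Let $N_i(u)=\#\{l\in I_0:l\le i,\ P_l\le u\}$, and define
\[
\phi_{i,j}=\left(1+\frac{c}{mu_j}\right)^{N_i(u_j)-n_j},
\qquad Z_i=\sum_{j=1}^J\phi_{i,j}.
\]
Then $\sigma=Z_0\le Z_1\le\cdots\le Z_m$, and $Z_m\ge1$ on $A$. Each
$\phi_{i,j}$ is coordinatewise nonincreasing in $(P_1,\ldots,P_i)$. If
$i\notin I_0$, then $Z_i=Z_{i-1}$. If $i\in I_0$, then
\begin{equation}
Z_i-Z_{i-1}=\frac cm\sum_{j=1}^J
\phi_{i-1,j}\frac{\ind\{P_i\le u_j\}}{u_j}.
\label{eq:increment}
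\end{equation}

\emph{One step.}
Fix $i\in I_0$ and $z>0$. Add the level $u_{J+1}=1$. For
$j=1,\ldots,J+1$, put
\[
G_j=\max\left[\ind\{Z_{i-1}\ge z\},\
\min\left\{1,\frac1z\sum_{l=j}^J\phi_{i-1,l}\right\}\right],
\]
where an empty sum is zero, and put $G_{J+2}=0$. These functions satisfy
the hypotheses of Lemma~\ref{lem:dc} with $M=J+1$. On $\{Z_{i-1}<z\}$, we
have $G_j-G_{j+1}=\phi_{i-1,j}/z$ for $j\le J$, and $G_{J+1}=0$. On
$\{Z_{i-1}\ge z\}$, the only nonzero difference is $G_{J+1}-G_{J+2}=1$.
The lemma and \eqref{eq:increment} give
\[
\frac{m}{cz}\,\E[(Z_i-Z_{i-1})\ind\{Z_{i-1}<z\}]+\Pr(Z_{i-1}\ge z)\le1.
\]
Since $Z_i\wedge z-Z_{i-1}\wedge z\le(Z_i-Z_{i-1})\ind\{Z_{i-1}<z\}$, it
follows that
\begin{equation}
\E[Z_i\wedge z]-\E[Z_{i-1}\wedge z]\le\frac cm\,z\Pr(Z_{i-1}<z).
\label{eq:onestep}
\end{equation}

\emph{Proof of \eqref{eq:linear}.}
Take $z=1$ and sum over $i\in I_0$. This yields
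\[
(1-\sigma)\Pr(A)\le\E[Z_m\wedge1]-\sigma\le m_0c/m.
\]

\emph{Proof of \eqref{eq:product}.}
For $y\ge\sigma$, define
\[
\psi(y)=\int_\sigma^1\frac{z-y\wedge z}{z^2}\,dz
=\log_+(1/y)-(1-y)_+.
\]
This function is nonnegative and nonincreasing, and it vanishes for
$y\ge1$. Divide \eqref{eq:onestep} by $z^2$ and integrate over
$[\sigma,1]$. Because $Z_{i-1}\ge\sigma$, we obtain
\[
\E\psi(Z_{i-1})-\E\psi(Z_i)
\le\frac cm\,\E\log_+(1/Z_{i-1})
\le\frac cm\{\E\psi(Z_{i-1})+1-\sigma\}.
\]
Thus $a_i=\E\psi(Z_i)+1-\sigma$ satisfies $a_i\ge(1-c/m)a_{i-1}$ for
$i\in I_0$, and $a_i=a_{i-1}$ otherwise. Also $a_0=\log(1/\sigma)$.
Finally, $\psi(Z_m)\le\psi(\sigma)\ind_{A^c}$, so
\[
\psi(\sigma)\Pr(A)\le a_0-a_m
\le\log(1/\sigma)\{1-(1-c/m)^{m_0}\}.
\]
Dividing by $\psi(\sigma)=\log(1/\sigma)-1+\sigma$ completes the proof.
\end{proof}

\section{Construction of the least favorable chains}
\label{app:chain}

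\subsection{A chain with shocks and gradual recovery}

Let $\mathcal J$ be either $\{1,\ldots,J\}$ or the set of all integers
$j\le J$. Let $u_j\in(0,1)$, $j\in\mathcal J$, be strictly increasing, and
put $u_{J+1}=1$. In the first case put $u_0=0$. In the second, assume that
$u_j\to0$ as $j\to-\infty$.

\begin{lemma}[Crossings by a monotone chain]
\label{lem:chain}
Let $\nu_j>0$, $j\in\mathcal J$, be nondecreasing, and suppose that
\[
r_j:=\frac{\nu_j}{u_j-u_{j-1}}<1.
\]
There is a uniform monotone chain $Q_1,Q_2,\ldots$ with the following
property. Take any $j_1\le j_2$ in $\mathcal J$ and any positive integers
$n,n_{j_1},\ldots,n_{j_2}$. With probability at least
\[
\left(1-e^{-n\nu_{j_1}}\right)
\left[1-\exp\left\{-\sum_{j=j_1}^{j_2}(1-r_j)^{n_j-1}\right\}\right],
\]
there is a $j\in[j_1,j_2]$ such that at least $n_j$ of
$Q_1,\ldots,Q_{n+n_j}$ are at most $u_j$.
\end{lemma}

\begin{proof}
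\emph{Construction.}
We first define a chain on $\mathcal J\cup\{J+1\}$. Put
\[
p_j=r_j\,\frac{1-u_j}{1-\nu_j}\quad(j\in\mathcal J),\qquad p_{J+1}=0.
\]
Since $\nu_j<u_j$, we have $p_j\le r_j$. Let $\Pr(Y_0\le j)=u_j$. Let the
shocks $\zeta_i$ take values in the same state space, with
$\Pr(\zeta_i\le j)=\nu_j$ for $j\in\mathcal J$. Let $U_i$ and $U_i'$ be
uniform on $(0,1)$. Take all these variables to be independent, and set
\[
Y_i=\min\bigl\{Y_{i-1}+\ind\{U_i\le p_{Y_{i-1}}\},\ \zeta_i\bigr\}.
\]
The update is nondecreasing in the integer $Y_{i-1}$, because the
indicator is at most one. For $j\in\mathcal J$,
\[
\Pr(Y_1>j)=(1-\nu_j)\{1-u_j+(u_j-u_{j-1})p_j\}=1-u_j,
\]
so the chain is stationary. Define
\[
Q_i=u_{Y_i-1}+(u_{Y_i}-u_{Y_i-1})U_i'.
\]
Then $Q_i$ is uniform, and $Q_i\le u_j$ exactly when $Y_i\le j$. In
particular, $Y_{i-1}$ is a nondecreasing function of $Q_{i-1}$. Thus $Q_i$
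is a fixed function of $Q_{i-1}$ and $(U_i,\zeta_i,U'_i)$, nondecreasing
in $Q_{i-1}$, and $(Q_i)$ is a uniform monotone chain.

\emph{Crossing probability.}
Let $\tau$ be the first $i\ge1$ with $\zeta_i\le j_1$. Then
$Y_\tau\le j_1$ and $\Pr(\tau\le n)\ge1-e^{-n\nu_{j_1}}$. Put
$\tau_{j_1-1}=\tau$. For $j_1\le j\le j_2$, let $\tau_j$ be the first time
after $\tau$ at which the chain exceeds $j$.

Upward steps have size one, so $Y_{\tau_{j-1}}\le j$ whenever $\tau_{j-1}$
is finite. From any state at most $j$, the probability of exceeding $j$ in
one step is at most $r_j$. Hence, given the past up to a finite
$\tau_{j-1}$, the event $\{\tau_j-\tau_{j-1}\ge n_j\}$ has probability at
least $(1-r_j)^{n_j-1}$. By successive conditioning, the probability that
none of these events occurs, given the past up to $\tau$, is at most
\[
\prod_{j=j_1}^{j_2}\{1-(1-r_j)^{n_j-1}\}
\le\exp\left\{-\sum_{j=j_1}^{j_2}(1-r_j)^{n_j-1}\right\}.
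\]
If the event for $j$ occurs, then $\tau_j\ge\tau+n_j$, and so $Q_i\le u_j$
for $\tau\le i<\tau+n_j$. On $\{\tau\le n\}$, these indices are at most
$n+n_j$.
\end{proof}

Below we use the inequality $1-r\ge\exp\{-r/(1-r)\}$, valid for $0\le r<1$.

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{proof}
For $g=1,2,\ldots$, put $J_g=\lceil ge^{4g^2}\rceil$. Given an even integer
$M_g$, let group $g$ consist of the levels
\[
2^lg/M_g,\qquad l=2,\ldots,J_g+1,
\]
each with shock probability $\nu=g/M_g$. Assign the count $g^22^l$ to the
level with index $l$. Choose $M_1<M_2<\cdots$ recursively, so that every
count in group $g$ is at most $M_g/2$ and, for $g\ge2$, the largest level
in group $g$ is at most half the smallest level in group $g-1$.

List all the levels in increasing order. They are at most $1/2$ and
accumulate only at zero. Consecutive levels have ratio at least two, and
the shock probabilities are nondecreasing. At the level with index $l$ in
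group $g$, we have $r\le2^{1-l}\le1/2$, and therefore
\[
(1-r)^{g^22^l}\ge e^{-4g^2}.
\]
Let $(P_i)$ be the chain supplied by Lemma~\ref{lem:chain}, and apply the
lemma to group $g$ with $n=M_g/2$. With probability at least
$(1-e^{-g/2})(1-e^{-g})$, there is an $l$ such that at least $g^22^l$ of
the first $M_g$ $p$-values are at most $2^lg/M_g$.

This level is the critical value of rank $g^22^l$ for BH at level $1/g$
with $M_g$ hypotheses. For $g\ge1/\alpha$, BH at level $\alpha$ thus makes
a rejection with at least the stated probability, which tends to one.
\end{proof}

\section{Proof of the worst-case formulas}
\label{app:worst}

To prove Theorem~\ref{thm:worst}, it suffices to show that the three
differences tend to zero along every sequence of pairs $(m,\bt)$ with
$b=b(\bt)\to0$. Passing to a subsequence, we may assume that
$x(\bt)\to x\in[0,\infty]$, and that $m$ is either constant or tends to
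infinity.

Since $\Lambda(c)\le h_me^{-c/b}$, we have $x(\bt)\le b\log h_m$. If $m$ is
constant, then $x=0$, and the probability of any false rejection is at
most $mt_m\le mb\to0$. We may therefore assume that $m\to\infty$.

For fixed $c>0$, the identity $\Lambda\{x(\bt)\}=1$ and the bounds
$b_k\le b$ give, eventually,
\begin{equation}
\Lambda(c)\le e^{-\{c-x(\bt)\}/b}\to0\quad\text{if }c>x,
\qquad
\Lambda(c)\ge e^{\{x(\bt)-c\}/b}\to\infty\quad\text{if }c<x.
\label{eq:dichotomy}
\end{equation}

\subsection{Upper bounds}

Assume that $x<\infty$, since otherwise there is nothing to prove. Let
$W=\max_kN(t_k)/k$. Fix $v\in(0,1]$, $c>x$, and $\rho>1$, and use the
blocks in \eqref{eq:blocks}. Put
\[
u_j=t_{\bar k_j},\qquad n_j=vk_j,\qquad c'=\rho^4c/v.
\]
If $W\ge v$, then $N(u_j)\ge n_j$ for some $j$. We apply
Theorem~\ref{thm:crossing} with $c'$ in place of $c$. The relevant sum is
$\sigma=\sum_js_j$, where
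\[
s_j=(1+y_j)^{-vk_j},\qquad y_j=\frac{c'}{mu_j}.
\]
We claim that $\sigma\to0$. Since $mu_j\le b\rho k_j$, Bernoulli's
inequality gives
\begin{equation}
\max_js_j\le\{1+c'/(b\rho)\}^{-v}\to0.
\label{eq:smallterms}
\end{equation}
We split the blocks into three sets.

First, consider the last two blocks and those with $k_j<1/(\rho-1)$.
Their number is bounded, so their contribution vanishes by
\eqref{eq:smallterms}.

Second, consider the blocks with $y_j>\rho-1$. Here
$s_j\le\rho^{-vk_j}\le\rho^{-vj}$. Their contribution vanishes by
\eqref{eq:smallterms} and dominated convergence.

For each remaining block, $\log(1+y_j)\ge y_j/(1+y_j)\ge y_j/\rho$. Every
$k\in B_{j+1}$ satisfies $t_k\ge u_j$ and
$k\le\rho(\rho k_j+1)\le\rho^3k_j$. Therefore
\[
s_j\le\exp\left(-\frac{\rho^3ck_j}{mu_j}\right)\le e^{-c/b_k},
\qquad k\in B_{j+1}.
\]
Since $B_{j+1}$ is not the last block,
$\sum_{k\in B_{j+1}}1/k\ge\log(k_{j+2}/k_{j+1})\ge\log\rho$. The remaining
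blocks thus contribute at most $\Lambda(c)/\log\rho$, which vanishes by
\eqref{eq:dichotomy}. This proves the claim.

Now $\theta(\sigma)\to1$. Apply \eqref{eq:product} with $m_0\le m$, and
then let $\rho\downarrow1$ and $c\downarrow x$. We obtain
\begin{equation}
\limsup\ \sup\Pr(W\ge v)\le1-e^{-x/v},
\label{eq:Wtail}
\end{equation}
where the supremum is over the class defining $\FDR^*$.

Under the global null, a rejection occurs exactly when $W\ge1$. Hence
$\limsup\FDR_0^*(\bt)\le1-e^{-x}$. In general, $V=N(t_R)$ when $R\ge1$, so
$\FDP\le W\wedge1$ and $\FDR\le\int_0^1\Pr(W\ge v)\,dv$. The reverse Fatou
lemma and \eqref{eq:Wtail} give $\limsup\FDR^*(\bt)\le\Psi(x)$.

\subsection{Lower bounds}

Assume that $x>0$, since otherwise there is nothing to prove. Fix
$c\in(0,x)$, an integer $K\ge1$, and $\eps=2^{-a}$ with an integer
$a\ge2$. We work far enough along the sequence that $b<1$ and
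$e^{-c/b}\le1/2$. In particular, $t_m=b_m<1$.

\emph{Selecting separated levels.}
Discard the ranks with $k>\eps m$ or $mt_k<Kc/\eps$. Their contribution to
$\Lambda(c)$ is at most $1/\eps+\sum_{k\ge1}e^{-\eps k/K}$, a constant. By
\eqref{eq:dichotomy}, the contribution of the remaining ranks tends to
infinity.

Sort these ranks into classes according to the interval
$(2^{-l-1},2^{-l}]$ containing $t_k$. In each nonempty class, choose a
representative rank maximizing $b_k$, and let $e_l\le1/2$ be its value of
$e^{-c/b_k}$. Let $k_0$ be the smallest rank in the class. For $d\ge1$, a
rank $k\ge2^dk_0$ in the class has $b_k\le2^{1-d}b_{k_0}$. The sum of
$1/k$ over any range $[2^dk_0,2^{d+1}k_0)$, $d\ge0$, is at most one. The
class therefore contributes at most
\[
e_l+\sum_{d\ge1}e_l^{\,2^{d-1}}\le3e_l
\]
to $\Lambda(c)$. It follows that $\sum_le_l\to\infty$.

Keep only the representatives whose index $l$ lies in the residue class
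modulo $a+1$ with the largest sum of $e_l$. This gives ranks
$\hat k_1<\cdots<\hat k_J\le\eps m$ and levels $u_j=t_{\hat k_j}$ such that
\[
u_{j-1}\le\eps u_j,\qquad mu_j\ge Kc/\eps,\qquad
\sum_{j=1}^J\exp\left(-\frac{c\hat k_j}{mu_j}\right)\to\infty.
\]
Each term of the last sum is at most one. We can thus split
$\{1,\ldots,J\}$ into $K$ consecutive groups, in each of which the sum
tends to infinity. Number the groups in increasing order of their levels.

\emph{The true-null $p$-values.}
For $j$ in group $g$, put
\[
v_g=\frac{K+1-g}{K},\qquad
\nu_j=\frac{(1-\eps)^2c}{mv_g},\qquad
n_j=\lceil v_g\hat k_j\rceil\le\lfloor\eps m\rfloor.
\]
The $\nu_j$ are nondecreasing, and
\[
r_j=\frac{\nu_j}{u_j-u_{j-1}}\le\frac{(1-\eps)c}{v_gmu_j}\le\eps.
\]
Consequently,
\[
(1-r_j)^{n_j-1}\ge\exp\left(-\frac{v_g\hat k_jr_j}{1-\eps}\right)
\ge\exp\left(-\frac{c\hat k_j}{mu_j}\right).
\]
Let $(Q_i)$ be the chain of Lemma~\ref{lem:chain}. Put
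$m_0=m-\lfloor\eps m\rfloor$, let $I_0=\{1,\ldots,m_0\}$, and set
$P_i=Q_{m_0+1-i}$ for $i\in I_0$. Define
$W'=\max_{k\le\eps m}N(t_k)/k$. Apply the lemma to each group with
$n=m_0-\lfloor\eps m\rfloor\ge(1-2\eps)m$. With
$c_\eps=(1-2\eps)(1-\eps)^2c$, it gives
\begin{equation}
\liminf\Pr(W'\ge v_g)\ge1-e^{-c_\eps/v_g},\qquad g=1,\ldots,K.
\label{eq:Wlower}
\end{equation}

On $\{W'\ge1\}$, the step-up procedure applied to $Q_1,\ldots,Q_m$ makes a
rejection. Use \eqref{eq:Wlower} with $g=1$, and let $\eps\downarrow0$ and
$c\uparrow x$. This proves $\liminf\FDR^*_{\MC}(\bt)\ge1-e^{-x}$.

\emph{The non-null $p$-values.}
Let $k$ be the smallest rank attaining $W'$. Set $\{k-N(t_k)\}_+$ of the
last $\lfloor\eps m\rfloor$ $p$-values to zero and the others to one. The
history of each true null contains only true nulls. Hence
Lemma~\ref{lem:reverse} shows that history-based PRDS holds.

At least $k$ $p$-values are at most $t_k$, so $R\ge k$. No $p$-value equal
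to one is rejected, so there are $\{k-N(t_k)\}_+$ true discoveries.
Therefore
\[
\FDP\ge1-\frac{\{k-N(t_k)\}_+}{k}=W'\wedge1
\ge\frac1K\sum_{g=1}^K\ind\{W'\ge v_g\}.
\]
By \eqref{eq:Wlower},
\[
\liminf\FDR^*(\bt)\ge\frac1K\sum_{g=1}^K\left(1-e^{-c_\eps/v_g}\right).
\]
The right side is a Riemann sum for $\Psi(c_\eps)$. Letting $K\to\infty$,
$\eps\downarrow0$, and $c\uparrow x$ gives
$\liminf\FDR^*(\bt)\ge\Psi(x)$. Together with the upper bounds and
$\FDR^*_{\MC}\le\FDR^*_0$, this proves Theorem~\ref{thm:worst}.\qed

\subsection{Proof of Corollary~\ref{cor:bh}}

\begin{proof}
Both $\Psi(x)$ and $1-e^{-x}$ are uniformly continuous functions of
$\log x$, and $\log h_m/\log\log m\to1$. It is therefore enough to prove
the formulas with $\log h_m$ in place of $\log\log m$.

Consider any sequence of levels $\alpha_m$. After passing to a
subsequence, either $\alpha_m\to0$ or $\alpha_m$ is bounded away from zero.
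In the first case, Theorem~\ref{thm:worst} applies. In the second, fix
$x>0$. Eventually $\alpha_m\ge x/\log h_m$, and the global-null rejection
probability increases with the level. Theorem~\ref{thm:worst} at level
$x/\log h_m$ gives $\liminf\FDR^*_{\MC}\ge1-e^{-x}$. Since $x$ is
arbitrary, all three worst-case quantities tend to one, as do the stated
approximations.
\end{proof}

\section{Proofs for the corrected procedures}
\label{app:corrected}

\subsection{Common bounds}

For $a>0$, let $A_a$ be the event that $N(ak/m)\ge k$ for some
$k\in\{1,\ldots,m\}$. Suppose that $\sigma_m=\sigma_m(\eta,\rho)<1$. Apply
Theorem~\ref{thm:crossing} with
\[
u_j=\min\{1,a\bar k_j/m\},\qquad n_j=k_j,\qquad c=a\eta.
\]
The crossing event contains $A_a$, and the corresponding $\sigma$ is at
most $\sigma_m$. Hence
\begin{equation}
\Pr(A_a)\le\frac{a\eta}{1-\sigma_m},
\qquad
\Pr(A_a)\le\theta(\sigma_m)\left\{1-\left(1-\frac{a\eta}{m}\right)_+^m\right\}.
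\label{eq:simesbounds}
\end{equation}
When $a\eta>m$, the second bound holds because $\theta\ge1$.

We next show that, under \eqref{eq:tuning},
\begin{equation}
\sigma_m=O(1/\ell).
\label{eq:sigmarate}
\end{equation}
Put $w=\ell+2\log\ell$. The $j$th term of $\sigma_m$ is at most
$(1+w/k_j)^{-k_j}$, and $(1+w/k)^{-k}$ decreases with $k$. The terms with
$k_j\le2$ contribute $O(1/w)$. There are at most $w^2$ terms with
$3\le k_j<w^2$, each at most $27/w^3$. Every term with $k_j\ge w^2$ is at
most $e^{-w+1/2}=O(e^{-\ell}\ell^{-2})$, and the total number of blocks is
at most $1+\log m/\log\rho=O(\ell e^\ell)$. This proves
\eqref{eq:sigmarate}.

\subsection{Proof of Theorem~\ref{thm:simes}}

\begin{proof}
The first bound in \eqref{eq:simesbounds} gives
$\kappa_m\le\eta/(1-\sigma_m)$. By \eqref{eq:sigmarate}, this implies
$\kappa_m\le\ell+2\log\ell+O(1)$.

For the lower bound, let $m$ be large, and put $d=\lceil\ell\rceil$ and
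$\eta'=\ell-2\log\ell$. Let $n_j=d^{j+1}$ for $j=1,\ldots,J$, where $J$ is
the largest index with $n_J\le m/d$. Then $J\sim e^\ell/\log\ell$. Apply
Lemma~\ref{lem:chain} with
\[
u_j=\alpha n_j/m,\qquad \nu_j=\alpha\eta'/m,\qquad n=m-n_J.
\]
Uniformly in $j$ and $\alpha$, we have
$r_j\le\eta'/\{(1-1/d)n_j\}=O(1/\ell)$, and so
$n_jr_j/(1-r_j)\le\eta'+O(1)$. For large $m$, it follows that
\[
\sum_{j=1}^J(1-r_j)^{n_j-1}\ge Je^{-\eta'-O(1)}\ge\ell.
\]
The Simes test at level $\alpha$, applied to $Q_1,\ldots,Q_m$, therefore
rejects with probability at least
$\{1-e^{-\alpha\eta'(1-1/d)}\}(1-e^{-\ell})$. Divide by $\alpha$ and let
$\alpha\downarrow0$ to obtain
\[
\kappa_m\ge\eta'(1-1/d)(1-e^{-\ell})=\ell-2\log\ell-O(1).
\]
This lower bound uses only uniform monotone chains.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:procedure}}

\begin{proof}
Consider BH at level $q$, and let $v\in(0,1]$. If $\FDP\ge v$, then
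$V\ge1$, and $V$ true-null $p$-values are at most $qR/m\le(q/v)V/m$. Thus
$A_{q/v}$ occurs; this is the linking argument of \citet{Su}. Integrating
the second bound in \eqref{eq:simesbounds} over $v$ gives
\[
\FDR\le\theta(\sigma_m)\Psi_m(q\eta).
\]
Hence the level $y/\eta$ is valid. The level $\alpha/h_m$ is valid under
arbitrary dependence \citep{BY}. The larger of these two deterministic
levels is therefore valid.

Under \eqref{eq:tuning}, we have $\theta(\sigma_m)\to1$ by
\eqref{eq:sigmarate}. The nondecreasing functions $\Psi_m$ converge
pointwise to the continuous, strictly increasing function $\Psi$, so
$y\to\Psi^{-1}(\alpha)$. Since $\eta\sim\ell$ and $\ell/h_m\to0$, we obtain
$q_m\ell\to\Psi^{-1}(\alpha)$.

Finally, if the levels $q_m'$ are valid, Corollary~\ref{cor:bh} gives
$\Psi(q_m'\ell)\le\alpha+o(1)$. This is the last assertion.
\end{proof}

\end{document}
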